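# A Short Proof of the Sparsity Bound for Gaussian Standard Quadratic Optimization Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

A standard quadratic optimization problem (StQP) asks for the minimum of a quadratic form on the simplex. Chen and Peng bounded the probability that an optimal solution has exactly $k$ nonzero elements when the $n\times n$ data matrix is drawn from the Gaussian Orthogonal Ensemble (GOE). We give a short, self-contained proof of their theorem for all $2\le k\le n$. Their lengthy order-statistics estimate is replaced by one Beta integral, and the large deviation result that they quote is replaced by an induction on Schur complements. Apart from the value of an absolute constant, the resulting bound improves theirs by a factor of $n+1$. We also give a brief proof of their bound for i.i.d. entries whose distribution function is continuous and concave on its support.

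**Key words.** Standard quadratic programming, sparse solutions, Gaussian Orthogonal Ensemble, order statistics, Schur complement.

## 1 Introduction

The subject of this paper is the standard quadratic optimization problem

$$\min\ x^TQx\qquad \text{s.t.}\quad e^Tx=1,\quad x\ge 0, \tag{1}$$

where $Q\in\mathbb R^{n\times n}$ is symmetric and $e$ is the vector of ones [2]. The problem is NP-hard, but its random instances tend to have very sparse solutions. For a random $Q$, let $p_{n,k}$ be the probability that some global optimal solution of (1) has exactly $k$ nonzero elements.

Chen, Peng and Zhang [6] obtained sparsity bounds for a class of distributions that includes the uniform and the exponential. Chen and Peng [5] sharpened these bounds and settled the GOE case, in which $Q=(M+M^T)/2$ and the elements of $M$ are independent standard normal variables. Their main result [5, Theorem 3.10] is that in this case, for an absolute constant $\eta$ and $k\ge2$,

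$$p_{n,k}\le \frac{(2k-3)!}{(k-1)!\,(n+1)^{k-2}}\left(\eta^2\ln\frac{n+k-1}{2k-2}\right)^{k-1}\exp\left(-\frac{(k-2)^2}{4}\right). \tag{2}$$

Their proof is a union bound over supports, combined with two estimates. The first compares an average of normal variables with a minimum of others. It occupies an appendix that splits an integral, applies Mills ratio bounds, estimates derivatives of the Beta function through a polygamma recursion, and joins the pieces using Stirling's formula and a numerical maximization. The second estimate bounds the probability that a GOE matrix is positive semidefinite. It is quoted from the large deviation analysis of Dean and Majumdar [8].

Later work has pursued other questions. Chen and Pittel [7] obtained polylogarithmic support bounds for many more distributions. For the GOE, Chen [4] proved that the optimal solution fails to be a vertex with probability asymptotic to $2\sqrt{2\pi\ln n}/n$, and in [3] he studied the doubly nonnegative relaxation. These two papers contain short order-statistics estimates ([4, Theorem 2.8] and [3, Lemma 6.1]), which are the closest to ours. Their constants depend in an unspecified way on the parameter that corresponds to $k$, whereas (2) requires control for all $k$ at once.

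Our purpose is to prove (2) from first principles. We keep the optimality conditions of [6] and the union bound of [5], and make three changes.

1. We average a row *and* a column of $M$, counting their common diagonal element once. This involves $2k-1$ independent variables instead of $2k-2$, and it gains a factor of $n+1$.
2. We bound the normal density by a linear function of the normal distribution function. The first estimate then becomes a single Beta integral.
3. We prove the second estimate by following an exponential moment of a Schur complement. No information about eigenvalue distributions is needed.

Section 2 derives the optimality conditions, and Section 3 proves (2). Section 4, which is not needed for (2), treats concave distribution functions. Section 5 contains closing remarks.

As for notation, $\phi$ and $\Phi$ are the standard normal density and distribution function, and $B(a,b)=\frac{(a-1)!(b-1)!}{(a+b-1)!}$ is the Beta function. We write $A\succeq0$ and $A\succ0$ for positive semidefinite and positive definite matrices. For an index set $\mathcal K$, the space $T(\mathcal K)$ consists of the vectors $y\in\mathbb R^n$ that vanish outside $\mathcal K$ and satisfy $e^Ty=0$.

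## 2 Preliminary Results

We begin with a form of the optimality conditions in [6], and include the proof.

**Proposition 2.1.** *Let $x$ be a global optimal solution of (1), with value $\lambda$ and support $\mathcal K$ of size $k$. Then:*

*C.1 Some $i\in\mathcal K$ satisfies $\frac1k\sum_{j\in\mathcal K}Q_{ij}\le\lambda\le\min_{1\le l\le n}Q_{ll}$.*

*C.2 $y^TQy\ge0$ for every $y\in T(\mathcal K)$.*

*Proof.* If $y\in T(\mathcal K)$, then $x+\epsilon y$ is feasible for all small $|\epsilon|$. Hence $y^TQx=0$ and $y^TQy\ge0$, which gives C.2. The equality shows that $(Qx)_j$ is constant over $j\in\mathcal K$, and the constant is $x^TQx=\lambda$. Summing over $j\in\mathcal K$ gives

$$\sum_{i\in\mathcal K}x_i\sum_{j\in\mathcal K}Q_{ij}=k\lambda,$$

so one of the inner sums is at most $k\lambda$. Finally, $\lambda\le Q_{ll}$ because every vertex of the simplex is feasible. $\square$

A GOE matrix $A$ has independent elements on and above the diagonal, with $A_{ii}\sim N(0,1)$ and $A_{ij}\sim N(0,1/2)$ for $i<j$. Its density is proportional to $\exp(-\operatorname{tr}(A^2)/2)$, so its law is invariant under orthogonal conjugation. Passing to a principal submatrix gives the following property.

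**(P)** If $W$ is a fixed matrix with $d$ orthonormal columns, then $W^TAW$ is a $d\times d$ GOE matrix.

## 3 A Short Analysis of Sparse Solutions under the Normal Distribution

In this section $Q=(M+M^T)/2$ is GOE and $2\le k\le n$. For an index set $\mathcal K$ of size $k$ and $i\in\mathcal K$, put

$$S=2\sum_{j\in\mathcal K}Q_{ij}-Q_{ii}=M_{ii}+\sum_{j\in\mathcal K\setminus\{i\}}(M_{ij}+M_{ji}).$$

This is a sum of $2k-1$ independent standard normal variables. Define the events

$$\mathcal H_1=\Big\{\frac{S}{2k-1}\le Q_{ll}\ \text{ for all } l\notin\mathcal K\Big\},\qquad 
\mathcal H_2=\big\{y^TQy\ge0\ \text{ for all } y\in T(\mathcal K\setminus\{i\})\big\}.$$

Suppose that $\mathcal K$ is the support of an optimal solution and $i$ is the index in C.1. Then $S\le2k\lambda-\lambda$, so $\mathcal H_1$ occurs. By C.2, $\mathcal H_2$ occurs as well.

For a fixed pair $(\mathcal K,i)$, the two events depend on disjoint sets of elements of $M$, so they are independent. Their probabilities are the same for all pairs. Therefore

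$$p_{n,k}\le k\binom nk P(\mathcal H_1)\,P(\mathcal H_2). \tag{3}$$

We estimate the two probabilities in turn.

### 3.1 The First-Order Event

**Lemma 3.1.** *Let $U_1,\dots,U_r,V_1,\dots,V_N$ be independent standard normal variables, where $r\ge1$ and $N\ge0$. Let $\bar U$ be the average of the $U_j$. For any $t>0$, with $h=\phi(t)/t$,*

$$P(\bar U\le V_l\ \text{ for all } l)\le\sqrt r\,(2\pi t^2)^{\frac{r-1}2}(1+h)^{N+r}B(r,N+1).$$

*Proof.* The function $\phi(u)-t\Phi(u)$ has derivative $-(u+t)\phi(u)$. It is therefore largest at $u=-t$, where it is less than $\phi(t)$. Thus

$$\phi(u)\le t\,(\Phi(u)+h)\qquad\text{for all }u\in\mathbb R. \tag{4}$$

The density of $\bar U$ is $\sqrt r\,(2\pi)^{(r-1)/2}\phi(u)^r$. Apply (4) to $r-1$ of the factors $\phi(u)$, substitute $z=\Phi(u)$, and enlarge the range of $z$ from $[0,1]$ to $[-h,1]$. This gives

$$\begin{aligned}
P(\bar U\le V_l\ \text{ for all } l)&=\sqrt r\,(2\pi)^{\frac{r-1}2}\int_{-\infty}^{\infty}\phi(u)^r(1-\Phi(u))^N\,du\\
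&\le\sqrt r\,(2\pi t^2)^{\frac{r-1}2}\int_{-h}^1(z+h)^{r-1}(1-z)^N\,dz.
\end{aligned}$$

The last integral equals $(1+h)^{N+r}B(r,N+1)$. $\square$

Inequality (4) is a form of the classical concavity of the Gaussian isoperimetric function $\phi\circ\Phi^{-1}$; see, for example, [1]. For $r\le N$, the choice $t^2=2\ln\frac{N+r}{r}$ recovers [5, Theorem 3.7], the result proved in the appendix there.

For $\mathcal H_1$ we take $r=2k-1$, $N=n-k$ and $t^2=2\ln n$. Since $n\ge2$, we have $h=1/(n\sqrt{4\pi\ln n})\le1/(2n)$. Hence $(1+h)^{n+k-1}\le\exp(1)<3$, and

$$P(\mathcal H_1)\le3\sqrt{2k-1}\,(4\pi\ln n)^{k-1}\,\frac{(2k-2)!\,(n-k)!}{(n+k-1)!}. \tag{5}$$

### 3.2 The Second-Order Event

Let $q_d$ be the probability that a $d\times d$ GOE matrix is positive semidefinite, with $q_0=1$. The space $T(\mathcal K\setminus\{i\})$ has dimension $k-2$, so (P) gives $P(\mathcal H_2)=q_{k-2}$.

**Lemma 3.2.** *For every $d\ge0$, we have $q_d\le\exp(d/3)\,3^{-d(d-1)/4}$.*

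*Proof.* The case $d=0$ is trivial. For a positive definite matrix $A$, let $s(A)=1/(A^{-1})_{11}>0$. For $d\ge1$ and a $d\times d$ GOE matrix $A$, set

$$w_d=\sqrt{2d/3},\qquad F_d=\mathbb E\big[\exp(w_d\,s(A));\ A\succ0\big],$$

where the semicolon restricts the expectation to the indicated event. Since $A$ is almost surely nonsingular, $q_d\le F_d$. Also $F_1\le\exp(w_1^2/2)=\exp(1/3)$. It therefore suffices to show that

$$F_d\le\exp(1/3)\,3^{-(d-1)/2}F_{d-1}\qquad(d\ge2). \tag{6}$$

Write

$$A=\begin{pmatrix}a&b^T\\ b&C\end{pmatrix},$$

where $a\sim N(0,1)$, $b\sim N(0,\frac12I_{d-1})$ and the GOE matrix $C$ are independent. If $A\succ0$, then $C\succ0$ and $s(A)$ is the Schur complement $a-b^TC^{-1}b$. Hence

$$\begin{aligned}
F_d&\le\exp(d/3)\;\mathbb E\big[\exp(-w_d\,b^TC^{-1}b);\ C\succ0\big]\\
&=\exp(d/3)\;\mathbb E\big[\exp(-w_d\|b\|^2/s(C));\ C\succ0\big]\\
&=\exp(d/3)\;\mathbb E\big[(1+w_d/s(C))^{-(d-1)/2};\ C\succ0\big].
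\end{aligned} \tag{7}$$

The first line uses $\mathbb E\exp(w_da)=\exp(d/3)$. For the second, condition on $b$ and rotate it onto the first coordinate axis. The corresponding conjugation preserves both the law of $C$ and its positive definiteness. The third line integrates out the $d-1$ coordinates of $b$, using $\mathbb E\exp(-\theta b_j^2)=(1+\theta)^{-1/2}$ for $\theta\ge0$.

The function $\ln(1+1/z)$ is convex for $z>0$, so it lies above its tangent at $z=1/2$:

$$\ln(1+1/z)\ge\ln3+\tfrac23-\tfrac43z.$$

Take $z=s(C)/w_d$ and multiply by $-(d-1)/2$. Since $\frac{2(d-1)}{3w_d}=\frac{w_{d-1}^2}{w_d}\le w_{d-1}$, we obtain

$$(1+w_d/s(C))^{-(d-1)/2}\le3^{-(d-1)/2}\exp\Big(-\frac{d-1}3+w_{d-1}\,s(C)\Big).$$

Substituting this into (7) proves (6). $\square$

The rotation in (7) is one step of the tridiagonal reduction of Trotter [12] and of Dumitriu and Edelman [9]. Ledoux and Rider [11] used exponential moments in the tridiagonal model to bound the tails of extreme eigenvalues. The leading exponent $-\frac{\ln3}{4}d^2$ in Lemma 3.2 agrees with the asymptotics found in [8].

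### 3.3 The Sparsity Bound

Combining the two estimates gives the main result.

**Theorem 3.3.** *Let $Q\in\mathbb R^{n\times n}$ be GOE. For all $2\le k\le n$,*

$$p_{n,k}\le3\sqrt{2k-1}\;\frac{(2k-2)!}{(k-1)!}\left(\frac{4\pi\ln n}{n+1}\right)^{k-1}\exp\Big(\frac{k-2}3\Big)\,3^{-\frac{(k-2)(k-3)}4}. \tag{8}$$

*Consequently, there is an absolute constant $\eta$ such that, for all $2\le k\le n$,*

$$p_{n,k}\le\frac{(2k-3)!}{(k-1)!\,(n+1)^{k-1}}\left(\eta^2\ln\frac{n+k-1}{2k-2}\right)^{k-1}\exp\left(-\frac{(k-2)^2}4\right). \tag{9}$$

*In particular, (2) holds.*

*Proof.* Insert (5) and Lemma 3.2 into (3). Inequality (8) follows because

$$k\binom nk\frac{(n-k)!}{(n+k-1)!}=\frac{n!}{(k-1)!\,(n+k-1)!}\le\frac1{(k-1)!\,(n+1)^{k-1}}.$$

To deduce (9), put $L=\ln\frac{n+k-1}{2k-2}>0$. By Bernoulli's inequality,

$$\exp\big(2k(k-1)L\big)=\Big(1+\frac{n-k+1}{2k-2}\Big)^{2k(k-1)}\ge k(n-k+1)\ge n,$$

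so $\ln n\le2k^2L$. The right side of (8), divided by the right side of (9) with $\eta=1$, is therefore at most

$$\rho_k=6(k-1)\sqrt{2k-1}\,(8\pi k^2)^{k-1}\exp\Big(\frac{k-2}3+\frac{(k-2)^2}4\Big)\,3^{-\frac{(k-2)(k-3)}4}.$$

This number does not depend on $n$, and

$$\ln\rho_k=-\frac{\ln3-1}4\,k^2+O(k\ln k).$$

Since $\ln3>1$, the sequence $\rho_k$ is bounded. Choose $\eta^2=\max(1,\sup_k\rho_k)$. Then $\rho_k\le\eta^{2(k-1)}$ for every $k\ge2$, which proves (9). $\square$

We remark that (8) gives $p_{n,k}\le c_k(\ln n/n)^{k-1}$, where the $c_k$ do not depend on $n$ and $c=\sum_{k\ge2}c_k$ is finite. Hence, for $k\ge2$, an optimal solution with at least $k$ nonzero elements exists with probability at most $c\,(\ln n/n)^{k-1}$. The case $k=2$ shows that the optimal solution is a vertex with probability $1-O(\ln n/n)$. This conclusion does not follow from (2); it is proved with the exact rate in [4].

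## 4 Extension to Concave Cumulative Distributions

The companion bound [5, Theorem 3.5] also follows quickly from Proposition 2.1. Concavity serves, as in [6], to pass to uniform variables. Pairwise conditions of the kind used below go back to Kingman [10].

**Theorem 4.1.** *Let the elements $Q_{ij}$, $i\le j$, be independent with a common continuous distribution function $G$. Assume that $G$ is concave on its support, an interval. For all $2\le k\le n$,*

$$p_{n,k}\le\frac{(k-1)^{k-1}\,2^{k-1}}{((k-1)!)^2}.$$

*Proof.* Fix $\mathcal K$ of size $k$ and $i\in\mathcal K$. The variables $u_j=G(Q_{ij})$, $j\in\mathcal K$, are independent and uniform on $[0,1]$. Let $\sigma$ be their sum. Let $v=\min_{l\notin\mathcal K}G(Q_{ll})$, with $v=1$ if $k=n$. Define

$$\mathcal H_1'=\{\sigma/k\le\min(u_i,v)\},\qquad
\mathcal H_2'=\{Q_{jl}\le\max(Q_{jj},Q_{ll})\ \text{ for all } j,l\in\mathcal K\setminus\{i\}\}.$$

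If C.1 holds with the index $i$, then $\mathcal H_1'$ occurs by Jensen's inequality and the monotonicity of $G$. Condition C.2, applied to differences of unit vectors, gives $2Q_{jl}\le Q_{jj}+Q_{ll}$ and hence $\mathcal H_2'$. The two events are independent, so (3) holds with them in place of $\mathcal H_1$ and $\mathcal H_2$.

On $\mathcal H_1'$ we have $\sigma\le kv$, and the $k-1$ variables $u_j$ with $j\ne i$ have sum at most $(1-1/k)\sigma$. Integrating over these variables and $\sigma$ gives

$$P(\mathcal H_1')\le\mathbb E\int_0^{kv}\frac{((1-1/k)\sigma)^{k-1}}{(k-1)!}\,d\sigma=\frac{(k-1)^{k-1}}{(k-1)!}\,\mathbb E[v^k]=\frac{(k-1)^{k-1}}{(k-1)!}\binom nk^{-1}.$$

The last equality holds because $\mathbb E[v^k]$ is the probability that $k$ specified variables are the smallest among $n$ independent uniform variables.

Next, let $\pi_d$ be the probability that a given $d\times d$ principal submatrix satisfies the inequalities in $\mathcal H_2'$. These inequalities depend only on the relative order of its $d(d+1)/2$ independent elements. They force the largest element onto the diagonal, which has probability $2/(d+1)$. Given the position of that element, the other elements are in uniformly random order. Deleting its row and column therefore gives $\pi_d\le\frac2{d+1}\pi_{d-1}$. Since $\pi_1=1$, we obtain $P(\mathcal H_2')=\pi_{k-1}\le2^{k-1}/k!$. Substituting both estimates into (3) completes the proof. $\square$

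## 5 Conclusions

We have derived the GOE sparsity bound of Chen and Peng, with an additional factor $1/(n+1)$, from the optimality conditions, one Beta integral and one induction. The argument treats all $2\le k\le n$ together and gives the explicit bound (8).

Two questions remain. First, by [4], the power of $n$ in (8) is exact for $k=2$, although the power of $\ln n$ is not. We have not determined the exact order of $p_{n,k}$ for fixed $k\ge3$. Second, Lemma 3.2 depends on orthogonal invariance. It would be useful to have an equally short argument for symmetric matrices whose elements on and above the diagonal are i.i.d. normal.
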